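# The Price of Unidentifiability: Teaching Crowd Workers from Their Error Rates Alone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing system can measure how often a worker mislabels each question, but these rates rarely determine the worker's belief. Existing guarantees for selecting teaching examples need that belief, exactly or approximately. In this paper, we compare a teacher who sees only error rates with one who knows the belief and needs $k$ examples under the standard surrogate objective. We first extend the greedy teaching theorem of Yang, Xue and Gomes to unidentifiable beliefs, paying only an additive term equal to the dimension of the set of indistinguishable beliefs. We then remove all dependence on the hypothesis space by using each example as a measurement of the worker. With $m$ ground truth examples and fixed teaching parameters, this teacher shows at most $(1+o(1))\,k\ln m/(\kappa\ln\ln m)$ examples in expectation, where $\kappa$ is an explicit constant. We prove that no teacher has a better worst-case ratio, even in the leading constant. Without interaction, the ratio can be $\Omega(\sqrt m)$.

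## KEYWORDS

Machine teaching; Crowdsourcing; Identifiability; Competitive analysis

## 1 INTRODUCTION

Crowd workers who lack domain knowledge can be trained with a few examples labeled by experts. Singla et al. [11] modeled the worker as a noise-tolerant Bayesian learner and showed that greedy selection is near-optimal when the prior is known. Yang, Xue and Gomes [14] placed such a learner in a multi-round game, where the teacher must infer the belief from the worker's answers. This raises two difficulties:

- **Ambiguity** Many beliefs produce the same distribution of answers, and they may call for different examples.
- **Dimension** The hypothesis space may be too large to enumerate, or unknown to the teacher.

The main teaching guarantee of [14] (Theorem 3.9 there) bounds the number of greedy examples by
$$\mathrm{OPT}\cdot\ln\frac{1}{\xi\beta(1-\gamma)}.\tag{1}$$
Here $\gamma$ is the required improvement, $\beta$ is a lower bound on the learner's partition function, and OPT is the surrogate optimum with slack $\xi$. The proof applies the greedy bound [9] to the submodular surrogate of a single belief. Under ambiguity, however, their algorithm maximizes a minimum over beliefs, and a minimum of submodular functions need not be submodular [8]. The proof therefore covers identifiable beliefs. In Section 4.1 we show that, for unidentifiable beliefs, no single batch can guarantee (1) with OPT taken for the worker's real belief.

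Later research relaxes the teacher's knowledge in other ways. Devidze et al. [4] allow a prior that is known up to a multiplicative factor on every hypothesis, which error rates do not supply. Dasgupta et al. [3] and Cicalese et al. [2] use online set cover [1] to teach a black-box learner, and [3] shows that interaction is necessary there. Their learner exposes a single hypothesis in each round, whereas our worker exposes only averages over a hidden posterior. Telle et al. [12] compute optimal teaching sets for a different noisy learner. We know of no earlier guarantee that competes with the optimum for the real belief from error rates alone.

Our main contribution is to determine the cost of not knowing the belief. **We extend and sharpen (1).** An optimistic teacher pays at most (1), rounded up, plus the dimension of the ambiguity. For fixed learnability, its dependence on $\beta(1-\gamma)$ is doubly logarithmic (Theorem 3.3). **We give a teacher that needs no hypothesis space.** Its competitive ratio is at most $(1+o(1))\ln m/(\kappa\ln\ln m)$ (Theorem 3.7 and Corollary 3.8). **We prove a matching lower bound**, valid even for teachers that know the hypothesis space and have unlimited computation (Theorem 4.4).

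Two techniques are borrowed. The dimension count in Theorem 3.3 follows the optimism argument of Wen and Van Roy [13]. The weights and potential in Lemma 3.5 follow the LearnOrCover method of Gupta, Kehne and Levin [5] (see also [6]). Our new ingredients are the recovery of covering information from error rates, the treatment of examples that cannot be shown twice, and the matching analysis of the constant. Lower bounds for online set cover [1, 5] do not apply directly, since our teacher sees exact error rates and needs only a partial improvement.

## 2 MODEL OF TEACHING UNDER UNIDENTIFIABLE BELIEFS

**Table 1: Frequently Used Notations**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $\mathcal G$, $m$ | Ground truth set, its size | $\rho_T$ | Belief after examples $T$ |
| $q$, $\theta$ | $e^{-\alpha}$, $1-e^{-\alpha}$ | $b_T$ | Error profile |
| $Z(T)$ | Partition function | $L(T)$ | Surrogate loss |
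| $e_0$, $\varepsilon$ | Initial and target error | $k$ | Optimum for the real belief |

### 2.1 Binary Classification Settings

We write a hypothesis $h\in\mathcal H$ as the set of ground truth examples that it mislabels. Thus the target concept is $h^*=\emptyset$, and $h$ has error $|h|/m$. The student has a belief $\rho$ over $\mathcal H$ and a known learnability $\alpha\in(0,\infty)$.

In the likelihood of [14], an inconsistent example has $q=e^{-\alpha}$ times the weight of a consistent one. As in [4, 11], we scale the consistent weight to 1, which does not affect the posterior, and we count each example once. After the examples $T\subseteq\mathcal G$, the belief is
$$\rho_T(h)=\frac{\rho(h)q^{|h\cap T|}}{Z(T)},\qquad Z(T)=\sum_h\rho(h)q^{|h\cap T|}.$$
The surrogate loss and the real error (one minus the student performance) are
$$L(T)=\sum_h\rho(h)q^{|h\cap T|}\frac{|h|}{m},\qquad \mathrm{err}(T)=\frac{L(T)}{Z(T)}.$$
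Both $Z$ and $L$ are nonincreasing in $T$.

### 2.2 Formal Definition of the Teaching Problem

*Definition 2.1 (Error Profile).* The error profile after $T$ is the vector $b_T(x)=\Pr_{h\sim\rho_T}[x\in h]$, $x\in\mathcal G$. Its mean is $\mathrm{err}(T)$.

The profile is what the distribution of practice answers on $\mathcal G$ reveals. In each round, the teacher reads the profile and then shows one unrevealed example. Like Theorems 3.8 and 3.9 of [14], we first ignore sampling error. Section 3.4 removes this idealization.

Let $e_0=\mathrm{err}(\emptyset)>0$ and $\gamma,\xi,\beta\in(0,1)$. The teaching target is $\mathrm{err}(T)\le\varepsilon:=(1-\gamma)e_0$. We assume $Z(\mathcal G)\ge\beta$, which holds whenever $\rho(h^*)\ge\beta$. Hence
$$\mathrm{err}(T)>\varepsilon\ \Longrightarrow\ L(T)>\beta\varepsilon.\tag{2}$$
Put $\lambda_0=\ln\frac1{\beta(1-\gamma)}$ and $\lambda=\lambda_0+\ln\frac1\xi$.

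*Definition 2.2 (Informed Optimum).* Let $S^*$ be a smallest set with $L(S^*)\le(1-\xi)\beta\varepsilon$, assumed to exist, and let $k=|S^*|$.

This is the benchmark of [14], evaluated at the real belief, so (1) reads $k\lambda$. It is at most the optimum for the worst case over any class containing $\rho$. Since $L\le\mathrm{err}$, it is also at most the number of examples needed to reach real error $(1-\xi)\beta\varepsilon$, the type of benchmark used in [11].

*Definition 2.3 (Price of Unidentifiability).* For fixed $\alpha,\beta,\gamma,\xi$, let
$$\Pi(m)=\inf_{\text{teachers}}\ \sup_{\mathcal H,\rho}\ \frac{\mathbb E[\text{examples shown until }\mathrm{err}\le\varepsilon]}{k}.$$
The teachers may know $\mathcal H$, but they observe the student only through error profiles.

A teacher who knows $\rho$ achieves ratio at most 1 by showing $S^*$.

*Definition 2.4 (Hit Rate).* Let $\varphi$ be the piecewise linear function on $[0,\infty)$ with $\varphi(j)=q^j$ at the integers. Set $\kappa(\xi)=\varphi^{-1}(1-\xi)$.

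The function $\varphi$ is convex and strictly decreasing. So $\kappa$ is continuous and $\kappa(\xi)\ge\xi/\theta$, with equality when $\xi\le\theta$. By Jensen's inequality, every nonnegative integer random variable $J$ satisfies
$$\mathbb E\,q^J\le1-\xi\ \Longrightarrow\ \mathbb EJ\ge\kappa(\xi).\tag{3}$$

## 3 ON TEACHER'S INTERACTIVE REASONING

We first identify what an example reveals about the student, and then build two teachers on this information.

### 3.1 Belief Measurement

Define the error-weighted belief $\mu_T(h)=\rho_T(h)|h|/(m\,\mathrm{err}(T))$ and the gain $g_T(y)=\Pr_{h\sim\mu_T}[y\in h]$. Write $J=|h\cap(S^*\setminus T)|$. From the definitions, for $y\notin T$,
$$L(T+y)=L(T)\bigl(1-\theta g_T(y)\bigr),\qquad L(T\cup S^*)=L(T)\,\mathbb E_{\mu_T}q^{J}.\tag{4}$$
Greedy teaching needs $g_T$, which one profile does not determine. Two consecutive profiles carry more information.

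PROPOSITION 3.1. *For $x\notin T$ we have $Z(T+x)=Z(T)(1-\theta b_T(x))$. If $b_T(x)>0$, then for every $z\in\mathcal G$,*
$$c_T^x(z):=\Pr_{h\sim\rho_T}[z\in h\mid x\in h]=\frac{b_T(z)-(1-\theta b_T(x))\,b_{T+x}(z)}{\theta\,b_T(x)}.\tag{5}$$

PROOF. Showing $x$ multiplies the weight of $h$ by $1-\theta\mathbb 1\{x\in h\}$. Summing over all $h$ gives the first claim. Summing over $h\ni z$ gives $(1-\theta b_T(x))b_{T+x}(z)=b_T(z)-\theta\Pr_{\rho_T}[x,z\in h]$. □

In particular, the teacher always knows $Z(T)$ and $L(T)=Z(T)\,\mathrm{err}(T)$ for the set shown so far.

### 3.2 Optimistic Teaching

Suppose the teacher knows a polytope $\mathcal P$ of beliefs that contains $\rho$ and has affine dimension $d$. One example is the set of beliefs matching the initial answer distribution, for which identifiability means $d=0$. Let $L_{\rho'}$ denote the surrogate loss under $\rho'$. It is linear in $\rho'$.

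**Algorithm 1** Optimistic Teaching

> Start with $T=\emptyset$. While $\mathrm{err}(T)>\varepsilon$:
> 1. Choose $(\rho',y)\in\mathcal P\times(\mathcal G\setminus T)$ minimizing $L_{\rho'}(T+y)$.
> 2. Show $y$, add it to $T$, and compute $L(T)$ by Proposition 3.1.
> 3. Replace $\mathcal P$ by $\{\rho''\in\mathcal P: L_{\rho''}(T)=L(T)\}$.

Each step solves at most $m$ linear programs. Call a step *greedy* if $y$ minimizes the real loss $L(T+y)$. Let $L^*=(1-\xi)\beta\varepsilon$.

LEMMA 3.2. *If $L(T)>L^*$, a greedy step multiplies $L-L^*$ by at most $1-1/k$, and $\ln(L/L^*)$ by at most $1-\theta/(\alpha k)$.*

PROOF. Let $g=\max_{y\notin T}g_T(y)$, so that $\mathbb E_{\mu_T}J\le kg$. By (4), $\mathbb E q^J\le L^*/L(T)$. The inequality $q^J\ge1-\theta J$ gives $\theta kg\ge1-L^*/L(T)$, which is the first claim. Jensen's inequality $\mathbb Eq^J\ge e^{-\alpha\mathbb EJ}$ gives $\alpha kg\ge\ln(L(T)/L^*)$. The step lowers $\ln L$ by at least $\theta g$, which gives the second claim. □

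THEOREM 3.3. *Algorithm 1 reaches the teaching target with at most*
$$d+\left\lceil k\cdot\min\left\{\lambda,\ \frac\alpha\theta\ln\Bigl(1+\frac{\lambda_0}{\xi}\Bigr)\right\}\right\rceil$$
*examples.*

PROOF. The real belief never leaves $\mathcal P$, so $L_{\rho'}(T+y)\le\min_{z\notin T}L(T+z)$. If the observed loss equals $L_{\rho'}(T+y)$, the step is therefore greedy. Otherwise the new linear equation excludes $\rho'$, and the dimension of $\mathcal P$ drops. Thus at most $d$ steps are not greedy, and these do not increase $L$.

Suppose the algorithm is still running after $n$ greedy steps. By (2) and Lemma 3.2,
$$\xi\beta\varepsilon<L-L^*\le e^{-n/k}e_0,$$
so $n<k\lambda$. With $a=\ln\frac1{1-\xi}\ge\xi$, we also have
$$a<\ln(L/L^*)\le e^{-n\theta/(\alpha k)}(\lambda_0+a),$$
so $n<(\alpha k/\theta)\ln(1+\lambda_0/\xi)$. □

### 3.3 Optimal Teaching without a Hypothesis Space

The dimension $d$ can be exponential in $m$. Our second teacher avoids it. If $x$ is drawn with probability proportional to $b_T(x)$, then $\mathbb E\,c_T^x(z)=g_T(z)$ for every $z$. One example can therefore estimate all the gains at once. The measurement fails when $x$ has already been shown, and a separate repair move controls this loss. That move resembles the worst-predicted heuristic evaluated in [7].

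**Algorithm 2** Teaching by Probing, with parameters $R>1$ and $0<\delta\le1/4$

> Start with $T=\emptyset$ and $w(z)=1$ for all $z\in\mathcal G$. While $\mathrm{err}(T)>\varepsilon$, make one random move, and afterwards add any shown example to $T$:
> - **Probe** (probability $1-2\delta$). Draw $x\in\mathcal G$ proportionally to $b_T(x)$. If $x\notin T$, show it, compute $c^x_T$ by (5), and multiply $w(z)$ by $R^{c_T^x(z)}$ for each $z\notin T$.
> - **Exploit** (probability $\delta$). Draw $y\in\mathcal G$ proportionally to $w(y)$. Show it if $y\notin T$.
> - **Repair** (probability $\delta$). Show any $y\notin T$ with $b_T(y)\ge\frac12b^{\max}_T$, where $b_T^{\max}=\max_{z\notin T}b_T(z)$.

A move takes $O(m)$ arithmetic operations and uses none of $\mathcal H,k,\beta,\xi$. Let $\tau$ be the number of moves and $T_i$ the set shown before move $i$. Every repair adds an example and $\mathrm{err}(\mathcal G)\le\varepsilon$, so $\mathbb E\tau\le m/\delta<\infty$.

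For the analysis, draw a pair $(h,x)$ with probability $\rho_T(h)\mathbb 1\{x\in h\}/(m\,\mathrm{err}(T))$. Then $h\sim\mu_T$, and $x$ has the law of a probe. Define
$$\Gamma(T)=\mathbb E\bigl[J\,\mathbb 1\{x\notin T\}\bigr]=\mathbb E\Bigl[\mathbb 1\{x\notin T\}\sum_{z\in S^*\setminus T}c_T^x(z)\Bigr].$$
Let $r=\lfloor(\lambda+\ln(1/\delta))/\alpha\rfloor$. Call a move *blocked* if it starts from a set $T$ with
$$\theta kr\,b_T^{\max}>\delta\xi\, m\,\mathrm{err}(T).\tag{6}$$
Lemma 3.4 shows that $\Gamma$ is large at unblocked moves. Lemma 3.5 bounds the sum of $\Gamma$, and Lemma 3.6 counts the blocked moves.

LEMMA 3.4. *At every unblocked move, $\Gamma(T)\ge\kappa((1-2\delta)\xi)$.*

PROOF. Put $J'=J\,\mathbb 1\{x\notin T\}$. Since $1-q^J\le\min\{1,\theta J\}$,
$$q^{J'}\le q^J+\mathbb 1\{|h\cap T|>r\}+\theta J\,\mathbb 1\{x\in T,\ |h\cap T|\le r\}.$$
By (2) and (4), the first term has mean at most $1-\xi$. The choice of $r$ gives $q^{r+1}\le\delta\xi\beta(1-\gamma)$, so the second has mean at most $q^{r+1}e_0/L(T)\le\delta\xi$. The third has mean at most
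$$\frac{\theta r}{m\,\mathrm{err}(T)}\sum_{y\in S^*\setminus T}b_T(y)\le\delta\xi,$$
because (6) fails. Hence $\mathbb Eq^{J'}\le1-(1-2\delta)\xi$, and (3) applies. □

LEMMA 3.5.
$$\mathbb E\sum_{i\le\tau}\Gamma(T_i)\le\frac{k}{\ln R}\left(\frac{\ln(m/k)}{1-2\delta}+\frac{R(\lambda_0+1)}{\delta\theta}\right).$$

PROOF. Let $W=\sum_z w(z)$. Using the weights before move $i$, put $a_i=\sum_{z\notin T_i}g_{T_i}(z)w(z)/W$.

Let $D_i=1-L(T_{i+1})/L(T_i)\in[0,1]$. By (2),
$$\sum_{i\le\tau}D_i\le1+\ln\frac{e_0}{L(T_\tau)}\le\lambda_0+1.$$
By (4), the exploit move alone contributes $\delta\theta a_i$ to the conditional mean of $D_i$. Therefore
$$\mathbb E\sum_{i\le\tau}a_i\le\frac{\lambda_0+1}{\delta\theta}.\tag{7}$$

Now consider $\Phi=\sum_{z\in S^*}\ln\frac{W}{k\,w(z)}$. It starts at $k\ln(m/k)$ and is nonnegative by the AM-GM inequality. Only a probe with $x\notin T_i$ changes it. Since $R^c\le1+Rc$ for $c\in[0,1]$, the change is at most
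$$-\ln R\sum_{z\in S^*\setminus T_i}c^x_{T_i}(z)+kR\sum_{z\notin T_i}\frac{w(z)}Wc^x_{T_i}(z).$$
We have $\mathbb E[\mathbb 1\{x\notin T\}c_T^x(z)]\le g_T(z)$. So the conditional mean change at move $i$ is at most $(1-2\delta)(kRa_i-\Gamma(T_i)\ln R)$. The increments are bounded and $\mathbb E\tau<\infty$, so summing gives
$$0\le k\ln(m/k)+(1-2\delta)\,\mathbb E\sum_{i\le\tau}\bigl(kRa_i-\Gamma(T_i)\ln R\bigr).$$
Substituting (7) proves the lemma. □

LEMMA 3.6. *The expected number of blocked moves is at most $2k(\lambda_0+1)/\delta+4kr/(\delta^2\xi)$.*

PROOF. If $r=0$, no move is blocked, so assume $r\ge1$. Let
$$V(T)=\sum_{h\ne\emptyset}\rho(h)q^{|h\cap T|}\le mL(T),\qquad A=m\beta\varepsilon.$$
Then $V$ is nonincreasing, $V(\emptyset)\le e^{\lambda_0}A$, and $V(T\cup S^*)\le A$. Showing $y$ lowers $V$ by $\theta Z(T)b_T(y)$. A repair thus lowers it by at least $\Delta/2$, where $\Delta=\theta Z(T)b^{\max}_T$.

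From $1-q^J\le\theta J$ we get $V(T)-A\le V(T)-V(T\cup S^*)\le k\Delta$. While $V>2A$, each blocked repair therefore multiplies $V-A$ by at most $1-1/(2k)$. There are at most $2k\lambda_0+1$ such repairs.

At a blocked move, (6) and (2) give $kr\Delta>\delta\xi mL(T)>\delta\xi A$. Once $V\le2A$, at most $4kr/(\delta\xi)$ further blocked repairs can occur.

Each blocked move is a repair with conditional probability $\delta$. Dividing the two counts by $\delta$ finishes the proof. □

THEOREM 3.7. *For every hypothesis space and every belief, Algorithm 2 reaches the teaching target. The expected number of moves, and hence of examples, is at most*
$$k\left[\frac{1}{\kappa((1-2\delta)\xi)\ln R}\left(\frac{\ln(m/k)}{1-2\delta}+\frac{R(\lambda_0+1)}{\delta\theta}\right)+\frac{2(\lambda_0+1)}\delta+\frac{4r}{\delta^2\xi}\right].$$

PROOF. Since $\Gamma\ge0$, Lemmas 3.4 and 3.5 bound the expected number of unblocked moves. Lemma 3.6 bounds the rest. □

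COROLLARY 3.8. *(a) With $R=e$ and $\delta=1/4$, the expected number of examples is*
$$O\Bigl(\frac k\xi\Bigl[\ln\frac mk+\Bigl(1+\frac1\alpha\Bigr)(1+\lambda)\Bigr]\Bigr).$$
*(b) For fixed $\alpha,\beta,\gamma,\xi$ and $m\to\infty$,*
$$\Pi(m)\le\frac{1+o(1)}{\kappa(\xi)}\cdot\frac{\ln m}{\ln\ln m}.$$

PROOF. For (a), use $\kappa(\xi/2)\ge\xi/(2\theta)$. For (b), put $\ell=\ln m$, $\delta=1/\ln\ell$ and $R=\ell/\ln^2\ell$. Then $\ln R\sim\ln\ell$, $R/\delta=o(\ell)$ and $\kappa((1-2\delta)\xi)\to\kappa(\xi)$. The last two terms in the bracket are $O(\ln^3\ell)$. □

### 3.4 Finite Practice Stages

Let $\varepsilon'=(1-\delta\xi)\varepsilon$, and define $\xi'$ by $(1-\xi')\varepsilon'=(1-\xi)\varepsilon$. Then $k$ is unchanged and $(1-\delta)\xi\le\xi'\le\xi$. Let $U$ be the bound of Theorem 3.7 for target $\varepsilon'$ and slack $\xi'$. Both estimates in Corollary 3.8 also hold for $U$.

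PROPOSITION 3.9. *Let $\nu\in(0,1)$, and suppose each ground truth example is asked with probability at least $p$. Given a number of answers per round polynomial in $m$, $U$, $\ln R$ and $1/(p\theta\delta\xi\varepsilon\nu)$, the teacher can reach error $\varepsilon$ with probability at least $1-\nu$, using at most $U+\nu$ examples in expectation.*

PROOF. Let $n=\lceil2mU/\nu\rceil$ and $\zeta\le\min\{\varepsilon'/(4U),(\varepsilon-\varepsilon')/2\}$. Run Algorithm 2 on empirical profiles for at most $n$ moves, clipping (5) to $[0,1]$. Stop when the estimated error is at most $\varepsilon-\zeta$. By Hoeffding's inequality, a number of answers per round polynomial in $n$ and $1/(p\zeta)$ makes every estimate accurate within $\zeta$, except with probability $\zeta$.

Couple this with a reference run that has target $\varepsilon'$ and makes exact probe and exploit moves. Both runs repair at the largest estimated rate, except that the reference run uses the exact maximum if an estimate is inaccurate. At a blocked move, (6) gives $b_T^{\max}\ge\varepsilon'/U\ge4\zeta$, so the repair is within a factor two of the maximum. Our analysis uses the quality of a repair only at blocked moves. The reference run thus makes at most $U$ moves in expectation, and more than $n$ with probability at most $\nu/(2m)$.

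While the runs agree and the estimates are accurate, their probe laws differ by at most $\zeta/\varepsilon'$ in total variation. A probe has $b_T(x)<\sqrt\zeta$ with probability at most $\sqrt\zeta/\varepsilon'$. For other probes, (5) is computed within $8\sqrt\zeta/\theta$. The log-weights, and hence the exploit laws, then differ by $O(n\sqrt\zeta\ln R/\theta)$. So the coupling fails within $n$ moves with probability $O(n^2\sqrt\zeta(1+\ln R)/(\theta\varepsilon'))$. This is at most $\nu/(2m)$ for an inverse polynomial $\zeta$.

Outside these events, the empirical run stops no later than the reference run, with real error at most $\varepsilon$. It never shows more than $m$ examples. □

## 4 ON STUDENT'S HIDDEN BELIEF

In this section we show two limits: 1) a single teaching stage can lose a polynomial factor; 2) no interactive teacher improves on Corollary 3.8(b).

In both constructions every feature belongs to the ground truth, so the profile is all that the answers can reveal. If full support is required, as in [14], mixing each belief with a sufficiently small multiple of the uniform distribution on $\mathcal H$ preserves the arguments.

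### 4.1 Interaction: One Stage Is Not Enough

PROPOSITION 4.1. *Fix $\alpha>0$, and let $\gamma=\theta/4$, $\xi=\theta/8$ and $\beta=1-\theta/8$. For $m=M^2+M$ there are $M$ beliefs with the same profile, each with $k=1$, such that any batch of fewer than $M/4$ examples reaches the target for fewer than a quarter of them.*

PROOF. Take $M$ special examples and $M$ disjoint blocks $B_i$ of size $M$. Let $\nu=\theta/8$. For each special example $y^*$, define a belief with mass $1-\nu$ on $\emptyset$, mass $\nu/M$ on $\{y\}$ for each special $y\neq y^*$, and mass $\nu/M^2$ on each $B_i\cup\{y^*\}$. The profile is $\nu/M$ on special examples and $\nu/M^2$ elsewhere, whatever $y^*$ is. Also $me_0=2\nu$.

Showing $y^*$ removes a fraction $\theta(M+1)/(2M)>\theta/2$ of the loss. Since $(1-\xi)\beta(1-\gamma)\ge1-\theta/2$, we have $k=1$. Any other example removes at most $\theta e_0/M$. A batch of fewer than $M/4$ examples that misses $y^*$ therefore leaves $\mathrm{err}\ge L>\varepsilon$. □

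On these instances, Algorithm 2 uses $O(\ln m)$ examples in expectation.

### 4.2 Optimality: Probing as Teacher's Best Policy

The construction hides a few useful examples among many decoys, so that each shown example reveals little about them.

**Constants.** Fix $\alpha,\beta,\gamma,\xi$ and $s\in(0,1/2)$. Choose, in order:

- $\bar\xi\in(\xi,1)$ with $\bar\kappa:=\kappa(\bar\xi)\le\kappa(\xi)/(1-s)$;
- $\sigma$ with $1<\sigma<\min\{1/(1-\gamma),\,(1-\xi)/(1-\bar\xi)\}$;
- an integer $j$ with $q^{j}<\bigl(1-\xi-\sigma(1-\bar\xi)\bigr)\beta(1-\gamma)$;
- an integer $n\ge\bar\kappa+1$ with $n\ge(1-s)(n+j)$.

Now let $m\to\infty$, and put
$$\ell=\ln m,\quad M=\lceil m^{1-s/4}\rceil,\quad Q=\lceil\ell\rceil,\quad N=\Bigl\lceil\frac{\ell}{\sqrt{\ln\ell}}\Bigr\rceil,\quad t=\Bigl\lfloor\frac{(1-s)\,n\ell}{\bar\kappa\ln\ell}\Bigr\rfloor.$$
Note that $t=o(N)$ and $N=o(Q)$.

**Words.** We use a standard set family with small intersections (cf. [10]). Let $\Lambda=\lceil6Q\ell\rceil$ and $\Omega=[\Lambda]\times[Q]$. A *word* is the graph of a function $[\Lambda]\to[Q]$. By the Chernoff bound, two random words share more than $2\Lambda/Q$ points with probability at most $e^{-\Lambda/(3Q)}\le m^{-2}$. Hence there is a set $\mathcal C$ of $M$ words with pairwise intersections at most $2\Lambda/Q$.

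**Examples and hypotheses.** Let $\omega=1/(\ell N|\Omega|^n)$, which is $\ell^{-O(1)}$. The ground truth contains the following disjoint parts:

- the *special* examples $(a,y)\in[n]\times\mathcal C$;
- *blocks* $B_1,\dots,B_N$, each of size $\lfloor m/(2N)\rfloor$;
- a set $h_0$ of size $\Bigl\lfloor\frac{m\omega}{2(1-\beta)}\Bigl(\frac1{\sigma\beta(1-\gamma)}-1\Bigr)\Bigr\rfloor$.

These use $(1/2+o(1))m$ examples, and the others are never mislabeled. For $v\in\Omega^n$, let $Y(v)=\{(a,y):v_a\in y\}$. The hypothesis space consists of $\emptyset$, $h_0$, all sets $Y(v)$ and all sets $B_i\cup Y(v)$. It is known to the teacher.

**The random belief.** Draw $y_1^*,\dots,y_n^*$ independently and uniformly from $\mathcal C$. Call the examples $(a,y_a^*)$ *planted*.

Independently for each block $i$, draw a *tag* $v_i\in\Omega^n$ in two steps. First draw $I_i\subseteq[n]$, uniform given its size, where $|I_i|\in\{\lfloor\bar\kappa\rfloor,\lceil\bar\kappa\rceil\}$ has mean $\bar\kappa$. Then draw the coordinates independently, with $v_{i,a}$ uniform in $y_a^*$ if $a\in I_i$ and uniform in $\Omega$ otherwise. Writing $[h]$ for a unit mass on $h$, set
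$$\rho=\beta[\emptyset]+\Bigl(1-\beta-\frac1\ell\Bigr)[h_0]+N\omega\sum_{v\in\Omega^n}[Y(v)]+\omega\sum_{i=1}^N\bigl([B_i\cup Y(v_i)]-[Y(v_i)]\bigr).\tag{8}$$
For large $m$ this is a probability distribution with $\rho(h^*)\ge\beta$. We say that $T$ *touches* block $i$ if it meets $B_i\cup Y(v_i)$.

LEMMA 4.2. *(a) The profile $b_T$ is determined by $T$, the touched blocks and their tags. (b) With probability $1-o(1)$, we have $k\le n+j$. (c) For large $m$, any $T$ that touches at most $2t$ blocks has $\mathrm{err}(T)>\varepsilon$.*

PROOF. (a) Only the last sum in (8) is random. If block $i$ is untouched, both of its hypotheses have likelihood 1. Its term then contributes $0$ to $Z(T)$ and $\omega\mathbb 1\{x\in B_i\}$ to $Z(T)b_T(x)$, regardless of $v_i$.

For the other parts we compute the initial loss. Since $|Y(v)|\le nM$, the hypotheses $Y(v)$ contribute $o(\omega)$ in total. Each $B_i\cup Y(v_i)$ contributes $(1+o(1))\omega/(2N)$. The size of $h_0$ then gives
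$$\frac\omega2=(1+o(1))\,\sigma\beta\varepsilon,\qquad\frac{|h_0|}m=(1+o(1))\frac{1-\sigma\beta(1-\gamma)}{1-\beta}\,e_0>\varepsilon.\tag{9}$$

(b) Show the $n$ planted examples and $j$ examples from $h_0$. The weight of $B_i\cup Y(v_i)$ is multiplied by at most $q^{|I_i|}$. By the law of large numbers, the average of these factors tends in probability to $\varphi(\bar\kappa)=1-\bar\xi$. With probability $1-o(1)$, the loss is thus at most
$$q^je_0+\bigl(\sigma(1-\bar\xi)+o(1)\bigr)\beta\varepsilon<(1-\xi)\beta\varepsilon.$$

(c) Since $2t=o(N)$, the untouched blocks contribute $(1-o(1))\sigma\beta\varepsilon$ to $L(T)$. The hypotheses other than $h_0$ contribute at most $\beta+1/\ell$ to $Z(T)$. As $\sigma>1$, their posterior average error exceeds $\varepsilon$. By (9), so does the error of $h_0$. □

LEMMA 4.3. *For every teacher, with probability $1-o(1)$ the first $t$ examples touch at most $2t$ blocks. The $o(1)$ term does not depend on the teacher.*

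PROOF. Fix the teacher's coins. By Lemma 4.2(a), we may assume that after each example the teacher is told the newly touched blocks and their tags. Stop the run after $t$ examples, or just before the first planted example if that comes earlier. Let $\chi=1-2t/Q=1-o(1)$ and $u=(1-s/2)\ell/\ln\ell$.

*Step 1: little evidence is collected.* Condition on the planted words. A fixed unplanted special example lies in $Y(v_i)$ with probability at most $2/Q$, by the choice of $\mathcal C$. Given the history, each untouched tag has its original law conditioned on avoiding the special examples shown. That event has probability at least $\chi$.

The special examples therefore touch at most $2tN/(\chi Q)=o(t)$ blocks in expectation. By Markov's inequality, they touch $o(t)$ blocks with probability $1-o(1)$. Any other example touches at most one block.

Call a touched block a *witness for $a$* if $v_{i,a}\in y_a^*$. An example from an untouched block creates a witness for $a$ with conditional probability at most $(\bar\kappa/n+1/Q)/\chi$. The number created in this way is dominated by a binomial variable of mean $(1-s+o(1))\ell/\ln\ell$. Apply the Chernoff bound and a union bound over the $n$ values of $a$. With probability $1-o(1)$, the stopped run touches at most $2t$ blocks and has at most $u$ witnesses for each $a$.

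*Step 2: this evidence does not locate a planted example.* Fix $a$ and the other planted words. Let $P_y$ be the law of the tags when $y_a^*=y$. Let $P_0$ be the law in which coordinate $a$ is always uniform and independent. For a single tag $v$, conditioning on $I_i$ gives
$$P_y(v)\le Q^{\mathbb 1\{v_a\in y\}}P_0(v).$$

Consider a history $H$ of length less than $t$ that, when $y^*_a=y$, has no planted example and at most $u$ witnesses for $a$. Its probability is a product over the blocks. A touched block contributes the probability of its tag. An untouched block contributes the probability of avoiding the special examples shown, which is at most 1 under $P_y$ and at least $\chi$ under $P_0$. Hence
$$P_y(H)\le Q^u\chi^{-N}P_0(H).$$

Sum this over those histories after which the teacher chooses $(a,y)$, and average over $y\in\mathcal C$. Each history determines one next example, and histories of equal length are disjoint events. So the probability that the run stops at $(a,y_a^*)$ with at most $u$ witnesses for $a$ is at most
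$$\frac tM\,Q^u\chi^{-N}.$$
Here $Q^u=m^{1-s/2+o(1)}$ and $\chi^{-N}=e^{O(tN/Q)}=m^{o(1)}$. The bound is therefore $m^{-s/4+o(1)}$.

Sum over $a$ and combine with Step 1. With probability $1-o(1)$, the run lasts all $t$ steps and touches at most $2t$ blocks. □

THEOREM 4.4. *For all fixed $\alpha>0$ and $\beta,\gamma,\xi\in(0,1)$,*
$$\Pi(m)=\frac{1+o(1)}{\kappa(\xi)}\cdot\frac{\ln m}{\ln\ln m}.$$
*In particular, the leading constant is $(1-e^{-\alpha})/\xi$ whenever $\xi\le1-e^{-\alpha}$.*

PROOF. The upper bound is Corollary 3.8(b). By Lemmas 4.2 and 4.3, with probability $1-o(1)$ the belief (8) has $k\le n+j$ and the teacher needs more than $t$ examples. So some belief with $k\le n+j$ costs that teacher at least $(1-o(1))t$ examples in expectation. Therefore
$$\Pi(m)\ge(1-o(1))\frac{t}{n+j}\ge\bigl((1-s)^3-o(1)\bigr)\frac{\ell}{\kappa(\xi)\ln\ell}.$$
Since $s$ can be arbitrarily small, the theorem follows. □

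## 5 CONCLUSION & FUTURE WORK

We have shown that an interactive teacher can compete with one who knows the worker's belief while observing only error rates. With a known hypothesis space, the extra cost over greedy teaching is at most the dimension of the ambiguity. For fixed teaching parameters, the best worst-case ratio is asymptotically $\ln m/(\kappa(\xi)\ln\ln m)$, and it is attained without knowing the hypothesis space.

These results are theoretical, and several questions remain. Our teachers use one practice stage per example, and the best trade-off between rounds and examples is open. The bounds match for fixed parameters as $m\to\infty$, with slowly decaying error terms. We have not shown that they are tight when the parameters vary with $m$, or that the additive $d$ is necessary. Finally, our benchmark keeps the factor $\beta$ used in [11, 14], and the learnability $\alpha$ is assumed known.
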